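# Alternating Optimization for Anchor-Free Topic Modeling: Lower Bounds and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Topics that are sufficiently scattered can be identified from word co-occurrences by a determinant criterion, without anchor words. The companion algorithm, AnchorFree, updates one topic at a time by linear programming, and was reported to converge within five sweeps. This paper shows that identifiability cannot turn that observation into a guarantee. First, it is PLS-complete to find any vertex solution at which AnchorFree stops, correct or not, even when the topics are sufficiently scattered. Second, there are sufficiently scattered models with $F$ topics and $O(F^2)$ words on which AnchorFree recovers the topics exactly, but only after $2^{\Omega(F)}$ sweeps during which every topic is wrong. Deciding whether it ever recovers them is PSPACE-hard. With anchor words, one sweep suffices. As a by-product, finding a square submatrix of locally maximum volume is PLS-complete.

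## 1 Introduction

Once a topic model is known to be identifiable, one would like to know how long it takes to identify it. If every topic has an anchor word, polynomial time is enough [2]. Huang, Fu and Sidiropoulos [1] replaced this assumption by the much weaker *sufficiently scattered* condition, under which the topics are the unique optimum of a determinant criterion. They handled the criterion by an alternating optimization (AO) procedure called AnchorFree. It typically needed at most five sweeps and succeeded in all their synthetic trials, a behavior they left for future study. Similar procedures are used in hyperspectral unmixing [3] and nonnegative matrix factorization [4].

Later work has studied the robustness of determinant criteria [5] and the verification of scattering [6]. On the computational side, *global* volume maximization is NP-hard [7, 8]. *Approximate local* maximization is easy: if only updates that gain a factor $1+\delta$ are accepted, the search takes time polynomial in the input size and $1/\delta$ [9, 10, 11]. Neither fact says how long AO takes to converge, or whether scattering helps. We know of no earlier superpolynomial lower bound for AnchorFree, and no earlier hardness result for exact local volume maximization.

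**Contributions.** We give two lower bounds, both under the full hypotheses of the identifiability theorem in [1]. The first applies to every algorithm: finding a stable point of AnchorFree is as hard as any polynomial local search problem. The second is unconditional and applies to AnchorFree as published, including its eigen-decomposition and initialization. It also has a version for random initialization.

The proofs use the PLS-completeness of local Max-Cut [13] and Hoffman's error bound [17]. The idea of a symmetric threshold network that repeatedly resets a smaller one comes from the literature on Hopfield networks [14, 15]. We prove the version that we need.

## 2 Background

Consider a corpus $D=CW$, where $C\in\mathbb R^{V\times F}$ is the word-topic matrix, $C\ge0$, $C^T\mathbf 1=\mathbf 1$ and $W\ge 0$. The co-occurrence matrix is $P=CEC^T$, where $E$ is the second moment of the columns of $W$. Throughout, $\operatorname{rank}(P)=F$, and $\|\cdot\|$ is the Euclidean norm. Define
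$$\mathcal Q(C)=\{x:\ Cx\ge0,\ \mathbf 1^Tx=1\}.$$

**Assumption 1 (anchor words).** For each $f$, some row of $C$ is a positive multiple of $e_f^T$.

**Assumption 2 (sufficiently scattered).** Every $x\in\mathcal Q(C)$ has $\|x\|\le1$, with equality only at $e_1,\dots,e_F$.

Assumption 2 is the cone condition of [1], restricted to the plane $\mathbf 1^Tx=1$.

AnchorFree computes $P=BB^T$. We take $B=U\Lambda^{1/2}$, with the nonzero eigenvalues in decreasing order. Starting from $M=I$, the algorithm repeats the following *sweep* until convergence, and returns $BM$.

> For $f=1,\dots,F$, replace column $f$ of $M$ by a vector $m$ that maximizes $|\det M|$ subject to $Bm\ge0$ and $\mathbf 1^TBm=1$.

Each update takes two linear programs. Write $BM=CX$. By Cramer's rule, replacing column $f$ of $X$ by $x$ multiplies the determinant by $(X^{-1}x)_f$. An update therefore maximizes $|(X^{-1}x)_f|$ over $\mathcal Q(C)$. We assume exact arithmetic.

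The class PLS [12] consists of local search problems in which one can, in polynomial time, find an initial solution, evaluate a solution, and improve a solution that is not locally optimal. The following problem is PLS-complete [13].

**Local Max-Cut.** Given symmetric integer weights $w_{ij}\ge0$ with $w_{ii}=0$, find $y\in\{\pm1\}^n$ such that $y_i\sum_jw_{ij}y_j\le0$ for all $i$.

We may assume that no vertex is isolated.

## 3 Lower Bounds for Anchor-Free Topic Mining

### 3.1 Problem Formulation

Call $CX$ a **stable point** if $X$ is nonsingular, its columns are vertices of $\mathcal Q(C)$, and
$$\|X^{-1}x\|_\infty\le1\quad\text{for all }x\in\mathcal Q(C).$$
These are the points at which AnchorFree can make no further progress when its linear programs return vertices. They depend only on the column space of $P$. Under Assumption 2, the ground truth is one of them.

We begin with the easy case, which parallels a known fact about pure pixels [16].

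**Proposition 1.** *Under Assumption 1, if the linear programs return vertices, AnchorFree recovers $C$ up to permutation in one sweep.*

Under Assumption 2, even the modest goal of stopping somewhere is hard.

**Theorem 1.** *Finding a stable point, given a rational $P$, is PLS-complete. The hardness holds for $P=CEC^T$ with $C$ sufficiently scattered, $W>0$ and $V=O(F^2)$.*

All proofs are in the supplementary material. The starting point is that, for $Z$ with zero diagonal,
$$\det(I+\varepsilon Z)=1-\varepsilon^2\sum_{f<g}Z_{fg}Z_{gf}+O(\varepsilon^3).$$
Small movements of the topics thus interact in pairs, like the vertices of a Max-Cut instance. This alone shows that the tolerance in Knuth's algorithm [9] cannot be removed unless all of PLS is solvable in polynomial time.

**Proposition 2.** *Given a rational $n\times2n$ matrix $A$ of rank $n$, it is PLS-complete to find a nonsingular $n\times n$ submatrix $X$ such that all entries of $X^{-1}A$ lie in $[-1,1]$.*

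Theorem 1 needs a further idea. The true topics form a stable point, so they too must encode a locally optimal cut. The reduction has to make them sufficiently scattered *without knowing them*. We use two groups of topics. The first ranges over a linear relaxation of the locally optimal cuts, and at the ground truth it holds the lexicographically best one. If this group stops at a point that is too fractional to decode, it activates the second group, which can only stop at a locally optimal cut.

**Remark 1.** In these instances, each topic has a word that puts all but an exponentially small fraction of its weight on that topic. Proposition 1 therefore has no analogue for approximate anchor words, unless all of PLS is solvable in polynomial time. Theorem 1 concerns exact vertex solutions, however, and does not rule out good approximations. The next result gives a constant error.

### 3.2 AnchorFree: Exponentially Many Sweeps

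**Theorem 2.** *For every $n\ge1$, one can construct in polynomial time a sufficiently scattered $C$ with $F=12n+6$ topics, $O(F^2)$ words and no anchor word, and a matrix $W\ge0$, such that (a) and (b) hold for any exact linear programming solver.*

*(a) After each of the first $2^{n+1}-2$ sweeps, every estimated topic is at $\ell_1$ distance more than $0.7$ from every true topic. After sweep $2^{n+1}$, the estimate equals $C$ up to permutation.*

*(b) One can append a single anchored topic and change $W$ so that (a) holds for the original $F$ columns with probability at least $1-2^{-F}$, when the initial $M$ has independent standard Gaussian entries.*

*Moreover:*

*(c) Given a sufficiently scattered $C$ and $W\ge0$, it is PSPACE-hard to decide whether AnchorFree recovers $C$.*

In other words, the algorithm can be exponentially slow on an input where both the criterion and the algorithm are correct.

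**Remark 2.** The inputs have polynomial bit length, and the gains during the long phase are exponentially small. Small gains are unavoidable. After the first sweep, $|\det X|$ lies between $2^{-\mathrm{poly}}$ and $1$, so only polynomially many updates can gain a factor $1+1/\mathrm{poly}$. A stopping rule with such a tolerance ends the run in Theorem 2 quickly, with every topic wrong. The matrix $E$ used in part (b) is exponentially ill-conditioned.

## 4 An Illustrative Example

A three-topic example shows how a tiny signal can decide between failure and exact recovery. Take as words the six permutations of $(3,1,0)/8$. The vertices of $\mathcal Q(C)$ are $e_1,e_2,e_3$ and the permutations of $(-1,3,3)/5$. The latter have norm $\sqrt{19}/5<1$, so Assumption 2 holds. The polytope contains four *decoys*,
$$d_1=\tfrac{(-1,9,9)}{17},\quad d_2=\tfrac{(9,-1,9)}{17},\quad d_3=\tfrac{(9,9,-1)}{17},\quad d_4=d_3+\tfrac{d_1-d_2}{2}=\tfrac{(4,14,-1)}{17}.$$
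Direct calculation gives $\|C(d_j-e_f)\|_1\ge3/4$ for $j,f\le3$. Table 1 lists the updates when the candidates are restricted to these seven points.

**Table 1.** Updates on $\{e_1,e_2,e_3,d_1,\dots,d_4\}$. Each objective vanishes on the two fixed columns and is scaled to have maximum $1$.

| Current columns | Column updated | Objective $\phi_0$ | Maximizers | Largest other absolute value |
|---|---|---|---|---|
| $d_1,d_2,d_3$ | 1 | $(-8,9,9)/10$ | $d_1$ | $9/10$ |
| $d_1,d_2,d_3$ | 2 | $(9,-8,9)/10$ | $d_2$ | $9/10$ |
| $d_1,d_2,d_3$ | 3 | $(9,9,-8)/10$ | $d_3,d_4$ | $9/10$ |
| $d_1,d_2,d_4$ | 1 | $(-25,9,26)/26$ | $e_3$ | $25/26$ |
| $e_3,d_2,d_4$ | 2 | $(7,-2,0)/7$ | $e_1$ | $65/119$ |
| $e_3,e_1,d_4$ | 3 | $(0,1,0)$ | $e_2$ | $14/17$ |
| $e_3,e_1,e_2$ | any | a coordinate | current column | $\le14/17$ |

The third row is a tie. If it is broken toward $d_3$, the estimate stays wrong. If it is broken toward $d_4$, the next sweep recovers all three topics. Theorem 2 uses many copies of this block and lets a long computation break the ties.

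## 5 Conclusion

We studied the cost of alternating determinant maximization for identifiable topic models. Passing from anchor words to sufficiently scattered topics preserves identifiability, but raises the worst-case number of sweeps from one to exponential, and makes finding a stable point PLS-complete. An explanation of the fast convergence observed in [1] must use more than scattering. Whether small random perturbations of the topics suffice remains open.

---

# Supplementary Material

## A Conventions and a Lemma

In the estimates below, $O(\cdot)$ hides factors that are **independent of $\varepsilon$** and at most $2^{\mathrm{poly}}$ in the size of the instance being reduced. We take $\varepsilon=2^{-\pi}$ for a sufficiently large polynomial $\pi$ in that size. Counts of words and inequalities use $O(\cdot)$ in its usual sense.

If $Z=O(1)$ and $d_f=0$, then
$$\big((I+\varepsilon Z)^{-1}d\big)_f=-\varepsilon(Zd)_f+O(\varepsilon^2\|d\|).\tag{1}$$

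On the plane $\mathbf 1^Tx=1$, every affine inequality can be written as $c^Tx\ge0$. We call $c$ its *word*.

Let $S=\{x:Gx\le h\}$ be nonempty, with $G$ rational and each row of $G$ of $\ell_1$ norm at most $1$. Put $p_S(x)=\max\{0,\max_i(Gx-h)_i\}$. Then
$$p_S(x)\le\operatorname{dist}_\infty(x,S)\le H\,p_S(x).\tag{2}$$
The first inequality is immediate. The second is Hoffman's bound [17, 18], in which $H$ depends only on $G$ and is at most $2^{\mathrm{poly}(\mathrm{size}(G))}$. In all our applications, $G$ is independent of $\varepsilon$.

**Lemma 1.** *Suppose that $\phi_0^Tx=1$ on $S$, and that $\phi_0^Tx+\kappa p_S(x)\le1$ on a set $Q\supseteq S$. If $\|\phi-\phi_0\|_1<\kappa/H$, every maximizer of $\phi^Tx$ on $Q$ lies in $S$.*

*Proof.* For $x\in Q\setminus S$, let $\bar x$ be an $\ell_\infty$-nearest point of $S$. Then
$$\phi^T(x-\bar x)\le-\kappa p_S(x)+\|\phi-\phi_0\|_1Hp_S(x)<0.$$
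**Q.E.D.**

## B Proofs of Propositions 1 and 2

Under Assumption 1, $\mathcal Q(C)$ is the unit simplex. It spans $\mathbb R^F$, so each update keeps $X$ nonsingular. After one sweep, the columns of $X$ are $F$ independent vertices of the simplex. This proves Proposition 1.

The problem in Proposition 2 is in PLS by Cramer's rule. Given a Max-Cut instance, define
$$w'_{ij}=w_{ij}\ \ (i<j),\qquad w'_{ij}=1\ \ (i>j),\qquad w'_{ii}=0,\tag{3}$$
so that $w'_{ij}w'_{ji}=w_{ij}$. Let $A$ have the columns $v_i^\pm=e_i\pm\varepsilon\sum_jw'_{ij}e_j$, and let $X$ be a solution.

Since $e_i=(v_i^++v_i^-)/2$, the entries of $X^{-1}$ lie in $[-1,1]$. Hence $X^{-1}(v_i^+-v_i^-)=O(\varepsilon)$, and $X$ cannot contain both vectors. After reordering, its columns are $v_i^{\sigma_i}$ for signs $\sigma_i$. By (1),
$$1\ge(X^{-1}v_i^{-\sigma_i})_i=1+2\varepsilon^2\sigma_i\sum_jw_{ij}\sigma_j+O(\varepsilon^3).$$
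The weights are integers, so $\sigma$ is a locally optimal cut. **Q.E.D.**

## C Proof of Theorem 1

For membership in PLS, work with the probability vectors in the column space of $P$. Vertices of this polytope have polynomial bit length. Linear programming finds $F$ independent vertices, and finds an improving replacement whenever one exists. It remains to prove hardness.

### C.1 From a game to a topic model

For $f=1,\dots,F$, let $\mathcal Z_f\subseteq\{z:z(f)=0,\ \mathbf 1^Tz=0\}$ be a rational polytope given by $O(F)$ inequalities. A *profile* is a matrix $Z=[z_1,\dots,z_F]$ with $z_f\in\mathcal Z_f$. At this profile, the *cost* of $z\in\mathcal Z_f$ to player $f$ is
$$(Zz)_f=\sum_gz_g(f)\,z(g).$$

**Lemma 2.** *Suppose that there are a profile $Z^*$ and a number $\gamma\ge2^{-\mathrm{poly}}$ such that*
$$(Z^*d)_f-\tfrac12\|d\|^2\ge\gamma\|d\|\qquad\text{for all }f\text{ and all }d\in\mathcal Z_f-z_f^*.\tag{4}$$
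*Without knowing $Z^*$, one can construct in polynomial time a matrix $P$ as in Theorem 1 with the following property. From any stable point one can compute a profile $Z$ of vertices such that each $z_f$ minimizes its player's cost up to $O(\varepsilon)$.*

*Proof.* Let $R$ bound the $\ell_\infty$ norm on all the $\mathcal Z_f$, and put $S_f=e_f+\varepsilon\mathcal Z_f$. Define
$$Q=\Big\{x:\ \mathbf 1^Tx=1,\ \ x\ge-R\varepsilon\mathbf 1,\ \ x_f+\tfrac12p_{S_f}(x)\le1\ \text{for all }f\Big\}.$$
On $S_g$ with $g\ne f$, we have $x_f=O(\varepsilon)$ and $p_{S_f}\le1+O(\varepsilon)$. Thus $Q$ contains every $S_g$.

Scale the $O(F^2)$ words of $Q$ so that their sum $c$ satisfies $c^Tx\le1/2$ on $Q$, and append the redundant word $\mathbf 1-c$. Let $\hat C$ have these words as rows, so that $\hat C^T\mathbf 1=\mathbf 1$. The reduction outputs $P=DD^T/F$, where $D=\hat C(I+\mathbf 1\mathbf 1^T)$.

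For the analysis, put
$$A=I+\varepsilon Z^*,\qquad C=\hat CA,\qquad W=A^{-1}(I+\mathbf 1\mathbf 1^T).$$
Then $D=CW$ and $W>0$. The columns of $A$ lie in $Q$, so $C\ge0$, $C^T\mathbf 1=\mathbf 1$ and $\mathcal Q(C)=A^{-1}Q$. The constraints $x_f\ge-R\varepsilon$ give rows of $C$ proportional to $e_f^T+O(\varepsilon)$. These show that $\operatorname{rank}(P)=F$, and are the words mentioned in Remark 1.

*Scattering.* Take $x\in Q$, let $x_f$ be its largest coordinate, and put $\delta=1-x_f\ge0$. Since $\|x\|^2\le x_f\|x\|_1$ and $\|x\|_1\le1+O(\varepsilon)$,
$$\|A^{-1}x\|^2\le1-\delta+O(\varepsilon).$$
This is less than $1$ unless $\delta=O(\varepsilon)$, which we now assume.

We have $p_{S_f}(x)\le2\delta$. By (2), $x=\bar x+r$ with $\bar x\in S_f$, $r=O(\delta)$ and $r_f=-\delta$. Since $A^{-1}\bar x=e_f+O(\varepsilon)$,
$$\|A^{-1}x\|^2=\|A^{-1}\bar x\|^2-2\delta+O(\varepsilon\delta+\delta^2)\le\|A^{-1}\bar x\|^2-\delta.$$
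Write $\bar x=Ae_f+\varepsilon d$, with $d\in\mathcal Z_f-z_f^*$. By (1) and (4),
$$\|A^{-1}\bar x\|^2=1+\varepsilon^2\big(\|d\|^2-2(Z^*d)_f+O(\varepsilon\|d\|)\big)\le1-\gamma\varepsilon^2\|d\|.$$
Hence $\|A^{-1}x\|\le1$, with equality only if $x=Ae_f$. This is Assumption 2.

*Stable points.* Write a stable point as $\hat CX$. The columns of $X$ are vertices of $Q$, and $\|X^{-1}x\|_\infty\le1$ on $Q$.

Every vertex of $Q$ is within $O(\varepsilon)$ of a coordinate vector. This is clear for a vertex of the simplex $\{\mathbf 1^Tx=1,\ x\ge-R\varepsilon\mathbf 1\}$. At any other vertex, $1-x_f=p_{S_f}(x)/2$ for some $f$. On $Q$, both $\|x-e_f\|_\infty$ and $p_{S_f}(x)$ are at most $1-x_f+O(\varepsilon)$, which proves the claim.

The entries of $X^{-1}A$ lie in $[-1,1]$, so $X^{-1}=O(1)$. No two columns of $X$ can therefore be near the same coordinate vector. After reordering, $X=I+O(\varepsilon)$.

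Column $f$ maximizes the functional $(X^{-1}x)_f$, whose coefficient vector is $e_f+O(\varepsilon)$. By Lemma 1 this column lies in $S_f$, and it is a vertex of $S_f$. Thus $X=I+\varepsilon Z$ for a profile of vertices. Stability and (1) give $(Z(z-z_f))_f\ge-O(\varepsilon)$ for all $z\in\mathcal Z_f$. **Q.E.D.**

### C.2 A relaxation of the locally optimal cuts

Given a Max-Cut instance, put $\omega=1+\sum_{i,j}w_{ij}>n$ and
$$\mathcal Y=\Big\{y\in[-1,1]^n:\ \Big|\omega y_i+\sum_jw_{ij}y_j\Big|\le\omega\ \text{for all }i\Big\},\qquad\operatorname{fr}(y)=n-\|y\|_1.$$
The sign vectors in $\mathcal Y$ are exactly the locally optimal cuts.

If $y\in\mathcal Y$ and $\operatorname{fr}(y)<1/\omega$, then $\hat y=\operatorname{sign}(y)$ is also in $\mathcal Y$. Indeed, $\|y-\hat y\|_1=\operatorname{fr}(y)$, so rounding changes each constrained expression by less than $1$, and the result is an integer.

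Let $\ell_k=2^{-k}/(8\omega)$, and let $y^*$ maximize $\ell^Ty$ among the locally optimal cuts. Every other such cut has a value smaller by at least $2\ell_n$. With $\psi(y)=\|y\|^2+\ell^Ty$, we claim that
$$\psi(y^*)-\psi(y)\ge\tfrac12\operatorname{fr}(y)+\tfrac{\ell_n}{n}\|y-y^*\|_1\qquad(y\in\mathcal Y).\tag{5}$$
Since $\|y\|^2\le\|y\|_1$, the left side is at least $\operatorname{fr}(y)+\ell^T(y^*-y)$. There are three cases.

- If $\operatorname{fr}(y)\ge1/\omega$, this is at least $\operatorname{fr}(y)-\frac1{4\omega}\ge\frac12\operatorname{fr}(y)+\frac1{4\omega}$.
- If $\operatorname{fr}(y)<1/\omega$ and $\hat y\ne y^*$, it is at least $\frac78\operatorname{fr}(y)+2\ell_n$.
- If $\operatorname{fr}(y)<1/\omega$ and $\hat y=y^*$, it is at least $\frac78\operatorname{fr}(y)$, and $\|y-y^*\|_1=\operatorname{fr}(y)$.

As $\|y-y^*\|_1\le2n$, each case gives (5).

### C.3 The game

Set
$$\eta=\frac1{8n(n+1)},\qquad\tau=\frac1{2\omega},\qquad\theta=\frac{\eta\tau}{16\omega^2}.$$
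There are $F=3n+2$ players: *witnesses* $c\in\mathbb Z_{2n+1}$, *cut players* $g_1,\dots,g_n$, and a *sink* whose only strategy is $0$. In each strategy below, the sink coordinate is chosen to make the sum zero. Other unlisted coordinates are zero.

- Each witness $c$ chooses its own $y\in\mathcal Y$. It sets $z(c+k)=y_k$ and $z(c-k)=-y_k-\ell_k$ for $k=1,\dots,n$.
- Witness $0$ also chooses $s$ with $0\le s_k\le1-|y_k|$. Writing $\bar s=\sum_ks_k$, it sets $z(g_i)=\eta(\tau-s_i-\bar s)$.
- Player $g_i$ chooses $(\lambda_i,\sigma_i)$ with $|\sigma_i|\le\lambda_i\le1$. It sets $z(0)=\theta(1+\lambda_i)$ and $z(g_j)=\theta w'_{ij}\sigma_i$, with $w'$ as in (3).

These affine parametrizations are injective, so each $\mathcal Z_f$ is described by $O(F)$ inequalities. Let $Z^*$ be the profile in which all witnesses choose $y^*$ and $s=\lambda=\sigma=0$.

*Verification of (4).* The condition is trivial for the sink. For a witness $c\ne0$, put $\Delta=y-y^*$. Then
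$$(Z^*d)_c-\tfrac12\|d\|^2=-(2y^*+\ell)^T\Delta-\|\Delta\|^2=\psi(y^*)-\psi(y).$$
Since $\|d\|\le2\|\Delta\|_1$, (5) gives (4) with $\gamma=\ell_n/(2n)$.

For witness $0$, the change on the cut coordinates has $\ell_1$ norm $u=\bar s/(8n)\le1/8$, as does the change on the sink coordinate. These changes lower the left side of (4) by at most
$$\theta u+u^2\le2u\le\operatorname{fr}(y)/4.$$
Also $\|d\|\le2\|\Delta\|_1+\operatorname{fr}(y)/4$. Thus (5) gives (4) with the same $\gamma$.

For $g_i$, we have $(Z^*d)_{g_i}=\eta\tau\theta\lambda_i$ and $\|d\|\le4\omega\theta\lambda_i$. By the choice of $\theta$, the left side of (4) is at least $\eta\tau\theta\lambda_i/2\ge\frac{\eta\tau}{8\omega}\|d\|$. So Lemma 2 applies.

*Decoding.* Take the profile obtained from a stable point, and let $(y,s)$ be the choice of witness $0$. If $\operatorname{fr}(y)<1/\omega$, return $\operatorname{sign}(y)$.

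Otherwise, note that raising every $s_k$ to $1-|y_k|$ would lower this witness's cost by at least $\eta\theta(\operatorname{fr}(y)-\bar s)$. Hence $\bar s\ge\operatorname{fr}(y)-O(\varepsilon)\ge3/(4\omega)$. Up to an additive constant, the cost of $g_i$ is
$$\eta\theta(\tau-s_i-\bar s)\lambda_i+\theta^2\sigma_i\sum_jw_{ij}\sigma_j.$$
The vertex $(0,0)$ has cost $0$, while one of the vertices $(1,\pm1)$ has cost at most $-\eta\theta/(4\omega)$. Therefore $\lambda_i=1$ and $\sigma_i=\pm1$ for every $i$. Comparison with $-\sigma_i$ gives $\sigma_i\sum_jw_{ij}\sigma_j\le O(\varepsilon)$. By integrality, $\sigma$ is a locally optimal cut. **Q.E.D.**

## D Proof of Theorem 2

### D.1 A threshold network

A *network* has states $s_u\in\{0,1\}$, symmetric even integer weights $w_{uv}$ with zero diagonal, and odd integer biases $\beta_u$. The *field* $h_u=\sum_vw_{uv}s_v+\beta_u$ is therefore odd. Input nodes stay fixed. The internal nodes start at $0$. A sweep visits them in a fixed order, and sets $s_u=1$ exactly when $h_u>0$. Each change increases $\frac12s^Tws+\beta^Ts$, so the states eventually stop changing.

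A network *decides* a formula if it has two nodes $Y,N$ such that, for every input, one of them switches on and stays on while the other always stays off. The first must be $Y$ exactly when the formula is true.

**Lemma 3.** *Given a quantified CNF formula with $n$ quantifiers and $k_0$ clauses, one can construct in polynomial time a network with $4n+k_0+2$ internal nodes that decides it. For $\forall x_1\cdots\forall x_n\,\mathrm{TRUE}$, written with no clauses, $Y$ switches on in sweep $2^{n+1}-1$.*

*Proof.* We identify nodes with their states. Without quantifiers, use a node $u_c$ for each clause, followed by $Y$ and $N$. Their fields are, respectively,
$$3(1-2\cdot\#\{\text{true literals of }c\})-2Y+2N,\qquad1-2\sum_cu_c,\qquad2\sum_cu_c-1.$$
This decides the formula in one sweep.

To add $\exists x$, multiply all weights and biases by $5$. Let $L$ be the least even integer that exceeds the sum of their absolute values by more than $4$. Put $L'=(k+1)L$, where $k$ is the number of old internal nodes. Append internal nodes $t,x,\rho,N'$ in this order, where $x$ is the former input. Set
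$$w_{Nt}=w_{NN'}=w_{xN'}=2,\qquad w_{t\rho}=w_{x\rho}=2L',$$
$$\beta_t=\beta_\rho=-1,\qquad\beta_x=1-L',\qquad\beta_{N'}=-3.$$
For every old internal node $u$, set $w_{\rho u}=-L$ and increase $w_{xu}$ by $L$.

The nodes other than $\rho$ contribute at most $L'-3$ in absolute value to the field of $x$. The new updates are therefore
$$t\leftarrow N\vee\rho,\qquad x\leftarrow\rho,\qquad\rho\leftarrow t\vee x,\qquad N'\leftarrow N\wedge x.$$
An old field becomes $5h_u+L(x-\rho)$ plus a term in $[0,4]$. So the old network runs unchanged when $x=\rho$, and is reset to zero when $x=0$ and $\rho=1$.

The old network first runs with $x=0$. If it answers $Y$, no new node switches on. If it answers $N$, then $t$ and $\rho$ switch on in that sweep. The next sweep resets the old nodes and sets $x=1$, after which the old network runs again. Thus $(Y,N')$ decides the new formula. For $\forall x$, exchange the roles of $Y$ and $N$.

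Each step multiplies the total weight by a polynomial factor, so bit lengths stay polynomial. For the stated formula, the times satisfy $t_0=1$ and $t_{j+1}=2t_j+1$. **Q.E.D.**

Take this network for a closed formula, and name its nodes $p_1,\dots,p_m$. Multiply its weights and biases by $2m+1$. Append *relays* $r_1,\dots,r_m$, each with bias $-1$ and weight $2$ to $Y$. They copy $Y$ in every sweep and do not change the original run. From now on, $w$ and $\beta$ refer to this network of $2m$ nodes.

### D.2 The topic matrix

Use $F=3m$ topics, in the order $p_1,\dots,p_m,r_1,\dots,r_m,a_1,\dots,a_m$. Call $(p_i,r_i,a_i)$ block $i$, and give each block the six words of Section 4. The resulting polytope $Q_0$ is the convex hull of $m$ hexagons. All its vertices other than the $e_f$ have norm $\sqrt{19}/5$.

Put $w'_{uv}=-w_{uv}$ for $u<v$, $w'_{uv}=1$ for $u>v$, and $w'_{uu}=0$. Put $\alpha_{p_i}=1$ and $\alpha_{r_i}=3$. When defining the vectors of block $i$, write $\bar e_g=e_g-e_{a_{i+1}}$, with block indices taken modulo $m$. For $u\in\{p_i,r_i\}$, define
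$$g_u=\sum_vw'_{uv}\bar e_v+\alpha_u\bar e_{a_i}.$$
A network state $s$ determines a matrix $Z$ with columns
$$z_{p_i}=s_{p_i}g_{p_i},\qquad z_{r_i}=s_{r_i}g_{r_i}-\bar e_{a_i},\qquad z_{a_i}=-\sum_{u\in\{p_i,r_i\}}\frac{\beta_u}{\alpha_u}\bar e_u.$$
This matrix has zero diagonal and zero column sums. Substitution gives
$$-(Zg_u)_u=h_u,\qquad-\big(Z(e_{p_i}-e_{r_i})\big)_{a_i}=3s_{r_i}-1-s_{p_i}.\tag{6}$$
The last quantity is at least $1$ when the relay is on, and at most $-1$ when it is off.

For a node $u$, let $S_u$ be the segment joining the two values of $e_u+\varepsilon z_u$. Let $S_{a_i}$ join $e_{a_i}+\varepsilon z_{a_i}$ to its translate by $(e_{p_i}-e_{r_i})/2$. The $f$th coordinate equals $1$ on $S_f$, and the direction of $S_f$ is independent of $\varepsilon$.

Let $T_0$ act as $[d_1,d_2,d_3]$ on each block, and put
$$T=(1-K\varepsilon)T_0+K\varepsilon\,\mathbf 1\mathbf 1^T/F.$$
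The endpoints of $TS_f$ are within $O(\varepsilon)$ of decoys. Each defining word of $Q_0$ is nonnegative at the decoys and equals $1/(2F)$ at $\mathbf 1/F$. So a large enough $K=O(1)$ ensures that $TS_f\subseteq Q_0$.

Write $\xi=T^{-1}x$. Obtain $Q$ from $Q_0$ by imposing, for every $f$,
$$\xi_f+\tfrac1{100}p_{S_f}(\xi)\le1,\qquad\xi_f\ge-0.97.\tag{7}$$
For every block and every objective $\phi_0$ in the last four rows of Table 1, with maximizer $e$, also impose
$$\phi_0^Tx+\tfrac1{100}\|x-e\|_\infty\le1,\qquad\phi_0^Tx\ge-0.97.\tag{8}$$

These constraints hold at every $e_g$ and on every $TS_g$. Indeed, on the face associated with a constraint, the objective is $1$ and the penalty is $0$. At every other endpoint or coordinate vector, Table 1 bounds the absolute objective by $25/26+O(\varepsilon)$, and the penalty term is at most $3/100$.

Since every $e_g$ is feasible, the $O(F^2)$ new words are nonnegative. Scale them so that their sum $c$ satisfies $c\le\varepsilon\mathbf 1$. Multiply the original words by $1-2\varepsilon$, and append the redundant word $2\varepsilon\mathbf 1-c$, decreasing the scale of $c$ if needed to make it nonnegative on $Q_0$.

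The resulting $C$ is column-stochastic, and $\mathcal Q(C)=Q\subseteq Q_0$. It is therefore sufficiently scattered. Every coordinate is negative somewhere on $Q$, so there is no anchor word.

### D.3 The run

Start for now at $X=T(I+\varepsilon Z)$ with $s=0$. We show inductively that $X$ stays within $O(\varepsilon)$ of a block-diagonal matrix whose blocks appear in Table 1.

At such a matrix, the objective of the next update is $\phi_0+O(\varepsilon)$ after scaling. By the lower bounds in (7) and (8), its largest absolute value is attained on the positive side. By Lemma 1, every maximizer lies on the corresponding segment $TS_f$, or is the coordinate vector listed in the table.

Suppose that no column $a_i$ has moved. By (1) and (6), the objective at the endpoint $s_u=1$ exceeds that at $s_u=0$ by
$$\varepsilon^2h_u+O(\varepsilon^3).$$
Since $h_u$ is odd, the maximizer is unique, and AnchorFree performs the network update.

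For column $a_i$, the gain from moving to the other endpoint is
$$\tfrac\varepsilon2(3s_{r_i}-1-s_{p_i})+O(\varepsilon^2).$$
This remains true after columns $a_j$ of other blocks have moved. In that case $T^{-1}X=X_0+\varepsilon Z$, where $X_0$ is block-diagonal and equals the identity on block $i$. So (1) still holds for a row and a direction in block $i$.

Thus no $a_i$ moves while $Y$ is off. During this time, the columns of each block are within $O(\varepsilon)$ of $d_1,d_2,d_3$. By Section 4, each estimated topic is at distance at least $3/4-O(\varepsilon)>0.7$ from the true topics of its block. Its distance from the other true topics is $2-O(\varepsilon)$.

In the sweep in which $Y$ switches on, all relays switch on, and every $a_i$ moves to within $O(\varepsilon)$ of $d_4$. In the next sweep, rows 4–6 of Table 1 take each block exactly to $(e_3,e_1,e_2)$. By the last row, it stays there.

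### D.4 The published initialization

Let $[x_1,\dots,x_F]$ be the matrix just after the first update of this run, and let $\phi^T$ be the first row of its inverse. Then $x_1$ is the unique maximizer of $\phi^Tx$ on $Q$.

Up to $O(\varepsilon)$, the matrix $C^TC$ is block-diagonal with blocks $(14I+6\cdot\mathbf 1\mathbf 1^T)/64$. Therefore
$$b_1:=(C^TC)^{-1}(\mathbf 1+\varepsilon\phi)=2\cdot\mathbf 1+O(\varepsilon)>0.$$
The vectors $x_j-x_1/(1+\varepsilon)$, for $j\ge2$, are orthogonal to $b_1$ in the inner product given by $C^TC$. Orthogonalize them in this inner product from last to first, without normalizing, to obtain $b_2,\dots,b_F$.

Choose positive rationals $\nu_j$ such that $b_1\pm\nu_jb_j\ge0$ and
$$\|Cb_1\|>\nu_2\|Cb_2\|>\dots>\nu_F\|Cb_F\|.$$
Let $W$ have the columns $b_1\pm\nu_jb_j$ for $j\ge2$. All of this takes polynomial time, and
$$P=(Cb_1)(Cb_1)^T+\frac1{F-1}\sum_{j\ge2}\nu_j^2(Cb_j)(Cb_j)^T.$$
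So the columns of $B$ are nonzero multiples of $Cb_1,\dots,Cb_F$, in that order.

From $M=I$, the first objective is proportional to $1+\varepsilon\phi^Tx$, which is positive on $Q$. The first update therefore selects $x_1$. For every $f\ge2$,
$$\operatorname{span}(x_1,b_{f+1},\dots,b_F)=\operatorname{span}(x_1,x_{f+1},\dots,x_F).$$
An update depends only on the span of the other columns, so the rest of the run is that of Section D.3.

The last statement of Lemma 3, with $m=4n+2$, now proves (a). For a general formula, AnchorFree recovers $C$ exactly when the formula is true. Deciding quantified CNF formulas is PSPACE-complete [19], which proves (c).

### D.5 Random initialization

Append a last topic supported on one new word, giving $C'=\operatorname{Diag}(C,1)$. Then $\mathcal Q(C')=\operatorname{conv}(Q\cup\{e_{F+1}\})$. Put $\nu=\varepsilon^3$ and $b=e_{F+1}+\nu\mathbf 1$. Let $W$ have the nonnegative columns $b\pm\nu^{F+1-j}x_j$ for $j\le F$.

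By rotational invariance, the initial $BM$ has the law of
$$C'\,[x_1,\dots,x_F,b]\,\Gamma G.$$
Here $G$ is standard Gaussian, and $\Gamma$ is diagonal with $0<\Gamma_{jj}/\Gamma_{j+1,j+1}\le\nu$.

Almost surely $G=RL$, with $R$ unit upper triangular and $L$ nonsingular lower triangular. For $i<j$, the entry $R_{ij}$ is the ratio of two minors of $G$ on columns $j,\dots,F+1$. Both use rows $j+1,\dots,F+1$. The remaining row is $i$ in the numerator and $j$ in the denominator. Conditioning on the common rows shows that $R_{ij}$ is standard Cauchy. By a union bound, all $|R_{ij}|\le F^22^F$ with probability at least $1-2^{-F}$.

On this event, $\Gamma R\Gamma^{-1}=I+O(\nu)$. Right multiplication by a nonsingular lower triangular matrix preserves the span of the last $k$ columns, for every $k$. The run is therefore the same as one started at $[x_1,\dots,x_F,e_{F+1}]+O(\varepsilon^3)$.

This perturbation preserves the hypothesis of Lemma 1 and the sign of every comparison in Section D.3. The first $F$ updates are thus unchanged, and the last update selects $e_{F+1}$. From then on, the first $F$ columns follow the run of part (a). This proves (b). **Q.E.D.**
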